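# The Randomness Cost of Distributed Computing with Channel Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Users who talk over private channels can outlast an adversary who flips an unknown number $T$ of bits, provided she cannot see their coin tosses. How many coins do they need? Aggarwal, Dani, Hayes and Saia left this open. Their compiler spends coins in proportion to the bits it sends.

Suppose each channel has a fixed direction, and the users must stop in time linear in the number of flips. We show that sending one bit with error $\delta\le 1/16$ then takes $\log(1/\delta)+\log\log T-O(1)$ coins, once $T$ is large. For two-party protocols of known length, we match this up to an additive $O(\log\log\log T)$. For terminating asynchronous protocols with $n$ users and unknown length $L$, we keep the communication bound of Aggarwal et al. with $O(\log(nL/\delta)+\log\log T)$ coins per user.

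The dependence on $T$ in the lower bound comes entirely from termination. If the sender may run forever, then $\lceil\log(1/\delta)\rceil+5$ coins deliver a bit in linear time, for every $T$.

## 1 Introduction

Consider a network in which an adversary may flip any finite number of bits, and nobody knows how many. If she can predict what the users send, she can replace it with anything she likes. So the users must keep something from her, and in the model of Aggarwal, Dani, Hayes and Saia [1] their only secret is their coins. Must this secret keep growing while the attack continues?

The last question in [1] asks for the least number of hidden random bits that any robust algorithm needs. We show that the number must grow with $T$ if the users are to stop, although very slowly.

**Our Problem and Results.** A *coin* is one fair private random bit, and logarithms are base 2. All results are in the model of Section 1.2. There, channels are one-way and the adversary fixes her flips in advance. Our first result is the lower bound.

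**Theorem 1.1.** *Let $\delta\le1/16$, let $w,C\ge1$ be integers, and let $T\ge4Cw$. Alice holds a bit $x$. Suppose that for each $x$ and each noise pattern with $T'\le T$ flips, the following all hold with probability at least $1-\delta$: Bob outputs $x$; Alice stops within $w+CT'$ steps; and they toss at most $R_A$ and $R_B$ coins, respectively. Then*
$$R_A+R_B\ \ge\ \log\frac1\delta+\log\log\frac{T}{2w}-\log\log(2C)-4 .$$

Next we reduce the randomness of the compiler in [1].

**Theorem 1.2.** *Let $\pi$ be a deterministic, terminating asynchronous protocol for $n\ge2$ users, and let $0<\delta<1$. There is a protocol $\pi'$, whose only parameters are $n$ and $\delta$, such that against any $T$ flips the following hold with probability at least $1-\delta$.*

1. *Every user stops, holding its part of one valid execution of $\pi$.*
2. *The number of bits sent and the number of steps are $O\big(L\big(1+\frac1\alpha\log\frac{nL}{\delta}\big)+T\big)$, where that execution has $L\ge1$ bits and average message length $\alpha$.*
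3. *Each user tosses $O\big(\log(nL/\delta)+\log\log(T+2)\big)$ coins.*

The bit count in item 2 is that of [1]. For two users and a known length, we also remove the $\log L$ term and match the leading constants of Theorem 1.1.

**Theorem 1.3.** *Let $\pi$ be a deterministic alternating two-party protocol of known length $L\ge1$, and let $0<\delta<1$. Put $w=L+\lceil\log(1/\delta)\rceil+5$ and $\lambda=\log(16+T/w)$. There is a simulation of $\pi$ that does not know $T$ and has the following guarantee. With probability at least $1-\delta$, both users output the transcript and stop within $O(w+T)$ steps, having tossed at most $\log(\lambda/\delta)+2\log\log\lambda+O(1)$ coins in total.*

Finally, Theorem 1.1 needs the requirement that Alice stops.

**Theorem 1.4.** *For $0<\delta<1$, there is an algorithm in which Alice is deterministic and transmits forever, and Bob tosses $\lceil\log(1/\delta)\rceil+5$ coins. Against any $T$ flips, with probability at least $1-\delta$, Bob outputs Alice's bit and stops within $O(1+\log(1/\delta)+T)$ steps.*

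Two corollaries complement these theorems. If Alice must stop, no fixed number of coins works for all $T$, however much time is allowed (Corollary 2.2). Also, a linear-time compiler for all topologies, including disconnected ones, needs both the $\log(n/\delta)$ and the $\log\log T$ in Theorem 1.2 (Corollary 2.3). We do not know whether it needs the $\log L$.

### 1.1 Related Work

**Interactive Communication.** Schulman [13] showed how to simulate a two-party protocol deterministically when a small constant fraction of the bits is flipped. Dani, Hayes, Movahedi, Saia and Young [5] introduced unknown, unbounded noise. They proved that privacy is necessary, by a man-in-the-middle attack that also rules out deterministic algorithms. Aggarwal et al. treated networks [1] and single messages [2]. Fargion, Gelles and Gupta [6] obtained two-party length $O(L+T)$ with error $2^{-\Omega(L)}$. These algorithms draw fresh coins as they go. We know of no earlier lower bound on coins that grows with $T$.

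Gelles and Iyer [8] handle unboundedly many erasures with no randomness. They also study a relaxation in which one party never stops.

Our compiler keeps the handshake of [1], with its parity bit and its use of silence as an acknowledgment. Our two-party algorithm restarts an interactive code at doubling lengths, as in [6].

**Short Keys.** The arguments of Ahlswede [3] and Newman [12] reduce shared randomness to the logarithm of the block or input length. Short seeds are also standard in interactive coding with bounded noise [9]. Wegman and Carter [14] reuse an authentication hash function, with a fresh pad for each tag. Naor, Segev and Smith [11] bound the key entropy needed for interactive authentication. Our tags are simple variants of algebraic manipulation detection codes [4]. The proof of Theorem 1.4 borrows the ping-pong argument for free products of matrix groups, and the rank metric [7].

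### 1.2 Formal Model

**Channels.** The users share a clock, and each edge carries one binary channel in each direction. In [1] an edge is one two-way channel, and the algorithm divides its steps between the two directions by the clock. We build this division into the model. Thus we do not consider algorithms in which neighbors compete for the same step. Local computation is free.

**Noise and Silence.** A *noise pattern* specifies a flip bit $f_t$ and a free bit $u_t$ for each channel and step $t$. The received bit is
$$y_t=\begin{cases}z\oplus f_t&\text{if the sender sends }z,\\ u_t\oplus f_t&\text{if } t\text{ begins a run of silent steps},\\ y_{t-1}\oplus f_t&\text{in any other silent step.}\end{cases}$$
This is the rule for silence in [1]. The number $T$ of flip bits equal to 1 is finite. The adversary chooses the pattern knowing the algorithm and the inputs, but not the coins.

**Coins.** Each user reads coins in order from its own random tape. A user who has stopped is silent and reads no more coins.

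**The Protocol $\pi$.** Messages of an asynchronous protocol are nonempty and self-delimiting. Messages to terminated users are discarded. We call $\pi$ *terminating* if it has no infinite execution, and all users have terminated whenever no message is in transit or waiting to be sent.

### 1.3 Overview of Our Results

For the lower bound, the adversary jams the channel to Bob, so he learns nothing. Meanwhile she guesses the coins, and shows Alice what Alice would see if the noise had just ended. A correct guess makes Alice stop too early. Each guess multiplies the elapsed time by a constant, so $T$ flips buy about $\log T$ guesses.

For the upper bound, we must allow only about that many guesses. A union bound over single rounds would cost $\log T$ coins. Instead, users decide by majority over windows of rounds, and the windows grow with time. They are fixed by the clock, so we can bound all failure events without conditioning on the history. This is what makes it safe to reuse coins.

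If Alice need not stop, we can arrange that almost any noise that supports the wrong bit under one key also supports the right bit under all keys. Then the adversary can attack only a constant number of keys before Bob decides.

### 1.4 Paper Organization

Section 2 proves the lower bounds. Section 3 describes the compiler, and Section 4 analyzes it. Sections 5 and 6 prove Theorems 1.3 and 1.4. Section 7 lists open problems.

## 2 The Lower Bound

Throughout this section, all free bits $u_t$ are 0. The bounds follow from one inequality.

**Lemma 2.1.** *Let $\delta\le1/16$ and $0=t_0<t_1<\dots<t_M$. Suppose the following hold for both values of $x$ and all $1\le i\le M$.*

* *(a) In every run, by the end of step $t_i$, Alice has tossed at most $a_i$ coins and Bob at most $b_i$.*
* *(b) Under any pattern with no flips after step $t_M+1$, Bob eventually outputs $x$ with probability at least $1-\delta$.*
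* *(c) Under any pattern with no flips after step $t_{i-1}$, Alice stops by the end of step $t_i$ with probability at least $7/8$.*

*Then $\sum_{i=1}^M2^{-a_i-b_i}\le6\delta$.*

### 2.1 The Attack

Choose the following uniformly and independently: the input $x$; bits $J_1,\dots,J_{t_M+1}$; and for each $i$ a *guess* $\omega_i\in\{0,1\}^{a_i}\times\{0,1\}^{b_i}$. On the channel to Bob, the flip bit at step $t\le t_M+1$ is $J_t$.

The flips toward Alice are defined in stages, where stage $i$ consists of steps $t_{i-1}+1,\dots,t_i$. Let $\nu_i$ be the pattern that has the attack's flips on both channels through step $t_{i-1}$, and none later. The adversary simulates two runs through step $t_i$, both with input $x$ and coins $\omega_i$. By (a), these coins suffice.

1. The *quiet run* uses the pattern $\nu_i$.
2. The *jammed run* also uses the flips $J_t$ of stage $i$. At each step of the stage, the adversary chooses the flip toward Alice so that Alice receives the same bit as in the quiet run.

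The flips chosen in the jammed run are the attack's flips toward Alice in stage $i$. There are no other flips.

The resulting pattern is independent of the real tapes. Also, the flip toward Alice at step $t$ depends only on $x$, the guesses, and $J_1,\dots,J_{t-1}$.

### 2.2 Probability of Failure

*Proof of Lemma 2.1.* Put $p_i=2^{-a_i-b_i}$. Let $G_i$ be the event that the two parts of $\omega_i$ are prefixes of the real tapes. Let $S_i$ be the event that, with the real tapes and pattern $\nu_i$, Alice does not stop by step $t_i$.

The pair $(x,\nu_i)$ is independent of the tapes, so (c) gives $\Pr(S_i)\le1/8$. The guess $\omega_i$ is independent of $x$, $\nu_i$ and the tapes. Hence $\Pr(G_i\cap S_i)\le p_i/8$.

On $G_i$, the real run agrees with the jammed run through step $t_i$, so Alice acts as in the quiet run. Thus on $G_i\setminus S_i$ she stops by step $t_i$.

Let $y$ be the first $t_M+1$ bits arriving at Bob. Fix $x$, the tapes and the guesses. Then $y_t$ is $J_t$ plus a function of $J_1,\dots,J_{t-1}$, so $y$ is uniform. It follows that $x$ is independent of the triple consisting of $y$, the tapes and the guesses.

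Let $\beta$ be Bob's output when he receives $y$ followed by endless copies of its last bit, with $\beta=\bot$ if there is none. This is a function of $y$ and his tape. If Alice stops by step $t_M$, this is exactly what he receives.

Take any $I\subseteq\{1,\dots,M\}$ with $p=\sum_{i\in I}p_i\le1$, and let $G=\bigcup_{i\in I}G_i$. Given the tapes, the $G_i$ are independent with probabilities $p_i$. So $\Pr(G)\ge1-e^{-p}\ge0.63p$. Since $x$ is a uniform bit independent of $(G,\beta)$, hypothesis (b) gives
$$\delta\ \ge\ \Pr(G\text{ and }\beta\ne x)-\sum_{i\in I}\Pr(G_i\cap S_i)\ \ge\ \frac{0.63p}{2}-\frac p8\ \ge\ \frac p6 .$$

If $\sum_ip_i>1$, then some $I$ has $1/2\le p\le1$. This would give $\delta\ge1/12$, a contradiction. So we may take $I=\{1,\dots,M\}$. ∎

### 2.3 Number of Coins

*Proof of Theorem 1.1.* Truncate the algorithm by replacing every coin beyond a user's limit with 0. Runs that met the guarantee are unchanged, and (a) holds with $a_i=R_A$ and $b_i=R_B$.

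Set $t_i=w+2Ct_{i-1}$ and $M=\lfloor\log(T/2w)/\log(2C)\rfloor\ge1$. Then $t_M\le w((2C)^M-1)$, so $2(t_M+1)\le T$. A pattern with no flips after step $t$ has at most $2t$ flips, so (b) and (c) hold. By Lemma 2.1,
$$2^{R_A+R_B}\ge\frac{M}{6\delta}\ge\frac{\log(T/2w)}{12\,\delta\log(2C)} .\qquad∎$$

**Corollary 2.2.** *No algorithm with a fixed number of coins ensures, for each $x$ and each noise pattern, that with probability at least $15/16$ Alice stops and Bob outputs $x$.*

*Proof.* Suppose one does. Given $t_{i-1}$, there are finitely many inputs, coin sequences, and patterns with no flips after $t_{i-1}$. Choose $t_i>t_{i-1}$ larger than Alice's stopping time in all of these runs in which she stops. Lemma 2.1 then applies for every $M$, which is impossible when $a_i+b_i$ is bounded. ∎

**Corollary 2.3.** *Let the network consist of $n/2$ disjoint edges, with one bit to be sent across each. Let $\delta\le1/16$, let $w,C\ge1$ be integers, and let $T\ge2Cnw$. Suppose that for all inputs and any $T'\le T$ flips, with probability at least $1-\delta$, all outputs are correct, all users stop within $w+CT'$ steps, and each tosses at most $R$ coins. Then*
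$$2R\ge\log\frac n\delta+\log\log\frac T{nw}-\log\log(2C)-6 .$$

*Proof.* Truncate as before, and define $t_i$ and $M$ with $2T/n$ in place of $T$. Every pair satisfies (a) and (c). Let $q_j$ be the largest failure probability of pair $j$ over the inputs and patterns in (b).

The adversary can use the worst pattern on all pairs at once, and the pairs run independently. So $\prod_j(1-q_j)\ge1-\delta$, which gives $\sum_jq_j\le2\delta$. Some pair therefore has $q_j\le\min(\delta,4\delta/n)$. For this pair, Lemma 2.1 gives $M2^{-2R}\le24\delta/n$. ∎

## 3 Our Algorithm

### 3.1 Notation and Definitions

Let $\psi(a)=(a+2)\log^2(a+2)$, so that $\sum_{a\ge0}1/\psi(a)<2$. We view a string of fewer than $m$ bits as a nonzero element of $\mathbb F_{2^m}$ by prefixing a 1 and then leading zeros. The string can be recovered from the element.

**Words.** Our first tool makes the noise additive, whether or not the sender is silent.

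**Lemma 3.1.** *For an absolute constant $c$, words of $m$ bits can be sent in a slot of $cm$ steps with the following property. The flips in the slot determine $e,e'\in\mathbb F_2^m$ such that the receiver obtains $z+e$ if $z$ is sent, and $e'$ if the sender is silent throughout. If the slot has fewer than $m$ flips, then $e=e'=0$.*

*Proof.* Take a binary linear code of dimension $m$, length a constant times $m$, and distance more than $2m$. Any asymptotically good linear code [10], repeated a constant number of times, will do. Decode by subtracting a fixed minimum-weight member of the received word's coset. Then $\mathrm{Dec}(\mathrm{Enc}(z)+\eta)=z+\mathrm{Dec}(\eta)$, and $\mathrm{Dec}(\eta)=0$ when $\eta$ has weight at most $m$.

Send each code bit $b$ as the pair $0,b$, and read it as the sum of the two received bits. If the pair has flip bits $f_1,f_2$, the reading is $b+f_1+f_2$. If the sender is silent, it is $f_2$. In each case the error vector depends only on the flips, and its weight is at most their number. ∎

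We call a slot with fewer than $m$ flips *clean*.

**Exchanges.** An exchange uses two slots, each carrying a pair of field elements. Bob has a nonzero key $k$, and Alice may hold a nonzero value $\sigma$.

1. Bob sends the *challenge* $(k,k^3)$.
2. A received pair $(k',k'^3)$ with $k'\ne0$ is *valid*. If Alice receives a valid pair and holds $\sigma$, she replies $(\sigma,k'\sigma)$. Otherwise she is silent.
3. Bob *accepts* $\sigma'$ if he receives $(\sigma',k\sigma')$ with $\sigma'\neq0$.

If both slots are clean and Alice holds $\sigma$, then Bob accepts $\sigma$.

**Lemma 3.2.** *The flips in the two slots determine a set $X$ of at most four keys, not depending on $\sigma$, such that the following hold whenever Bob sends a challenge with $k\notin X$.*

1. *Alice does not receive $(0,0)$, and any valid pair she receives has $k'=k$.*
2. *If Bob accepts a value, then Alice replied with that value.*

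*Proof.* Let $(e_1,e_2)$ be the noise added to the challenge. If $e_1=0$, item 1 holds. Otherwise, Alice receives a pair of the form $(k',k'^3)$, possibly $(0,0)$, only if $e_1k^2+e_1^2k+e_1^3=e_2$. Put the at most two roots in $X$.

If Alice replies, she now sends $(\sigma,k\sigma)$. With noise $(g_1,g_2)$, Bob accepts a different value only if $g_1\ne0$ and $k=g_2/g_1$. If she is silent, Bob receives a fixed pair $(g_1',g_2')$. He accepts only if $g_1'\ne0$ and $k=g_2'/g_1'$. Put these two keys in $X$ when they exist. ∎

### 3.2 Algorithm Overview

A *link* is an ordered pair of neighbors, called Alice and Bob. Alice keeps a queue of the bits that $\pi$ has asked her to send to Bob, and cuts it into packets numbered $1,2,\dots$.

**Windows.** Time is divided into rounds $r=1,2,\dots$. *Epoch* $a\ge0$ consists of the rounds $2^a\le r<2^{a+1}$. Let $Q_i$ be the least power of two that is at least $16n^2i^2$. Then
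$$n^2\sum_{i\ge1}\frac1{Q_i}<\frac18.\tag{1}$$
For each $i$, cut epoch $a$ into consecutive *$i$-windows* of $\max(1,2^a/Q_i)$ rounds. An epoch contains at most $Q_i$ of them.

**Keys.** A user's key for index $i$ in epoch $a$ is the first
$$h(i,a)=\big\lceil\log\big(4Q_i^2\,\psi(a)/\delta\big)\big\rceil$$
bits of its tape. All of a user's keys, on all links, are prefixes of this one tape.

**Rounds.** Round $r$ uses the field with $2^{\kappa_r}$ elements, where
$$\kappa_r=h(r,\lfloor\log r\rfloor)+1=\Theta(\log(nr/\delta)).$$
This is nondecreasing in $r$. Indices in use in round $r$ are at most $r$, so the keys fit.

In each round, each link has two *lanes*, numbered 0 and 1. A lane consists of a *ring* slot from Alice to Bob, followed by the two slots of an exchange. Every slot carries $2\kappa_r$ bits. The twelve slots on an edge follow one another in a fixed order.

### 3.3 The Protocol $\pi'$

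On each link, Alice has a counter $i$ and Bob has a counter $j$, both initially 1. They are silent except as stated.

**Algorithm 1 (sender, round $r$).**

1. If no packet is held and the queue is nonempty, remove its first $\kappa_r-1$ bits, or all of them if there are fewer. Hold these bits as packet $i$.
2. If packet $i$ is held, use lane $i\bmod2$. Send $(k_A,0)$ in the ring slot, where $k_A$ is the current key for index $i$. Take part in the exchange, with the packet as $\sigma$. Call the round *quiet for packet $i$* if the word received in the challenge slot is $(0,0)$.
3. If an $i$-window ends now and more than half of its rounds were quiet for packet $i$, *release* the packet and increment $i$.

**Algorithm 2 (receiver, round $r$).**

1. If the word received in the ring slot of lane $j\bmod2$ is nonzero, run the exchange in that lane with the current key for index $j$.
2. Suppose a $j$-window ends now, and one value was accepted with counter $j$ in more than half of its rounds. Then *deliver* that value, by appending it to the incoming bit stream, and increment $j$.

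Each user starts $\pi$ before round 1. After each round, it passes all newly completed messages to $\pi$. Messages produced by $\pi$ are queued at once. A user stops as soon as it has terminated in $\pi$, its queues are empty, and it holds no packet.

### 3.4 Failure Events

Fix a link and an index $i$, and consider lane $i\bmod2$ in a round $r\ge i$. The round is *exceptional* if either of the following holds for the keys of index $i$:

* Alice's ring, if sent, would arrive as $(0,0)$.
* Bob's key lies in the set $X$ of Lemma 3.2.

Rounds $r<i$ are not exceptional. An $i$-window is *bad* if at least half of its rounds are exceptional. These events are defined by the tapes and the noise pattern alone, whether or not index $i$ is in use at that time.

## 4 Analysis

### 4.1 Probability of Failure

**Lemma 4.1.** *With probability at least $1-\delta$, no window is bad.*

*Proof.* The noise in a lane singles out at most one key for Alice and four for Bob. So a round in epoch $a$ is exceptional with probability at most $5\cdot2^{-h(i,a)}$. By Markov's inequality, an $i$-window in that epoch is bad with probability at most $10\cdot2^{-h(i,a)}$. By (1), the sum over links, indices and windows is at most
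$$n^2\sum_{i\ge1}\sum_{a\ge0}Q_i\cdot\frac{10\,\delta}{4Q_i^2\psi(a)}\le\frac{10}{4}\cdot\frac18\cdot2\,\delta<\delta.\qquad∎$$

For the rest of this section, assume that no window is bad.

### 4.2 Correctness

**Lemma 4.2.** *On each link, as long as Bob has not stopped, the values he has delivered are exactly packets $1,\dots,j-1$. Moreover, either $j=i$, or $j=i+1$ and Alice holds packet $i$.*

*Proof.* We use induction on rounds. Suppose Bob delivers $\sigma$ with counter $j$. His window is not bad, so he accepted $\sigma$ with counter $j$ in some non-exceptional round. By Lemma 3.2, Alice sent $\sigma$ in lane $j\bmod2$ in that round. Her counter was $j$ or $j-1$, so by parity it was $j$. Thus $\sigma$ is packet $j$. Her counter has not passed $j$ since then, so she holds this packet in the current round.

Suppose Alice releases packet $i$ while Bob is running. Some non-exceptional round of her window was quiet for packet $i$. Had Bob's counter been $i$ in that round, he would have heard a nonzero ring and sent a challenge. By Lemma 3.2, it would not have arrived as $(0,0)$. So his counter was already $i+1$.

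Hence deliveries occur only when $j=i$, and releases only when $j=i+1$. Both preserve the claim. ∎

The users therefore follow an execution of $\pi$. Since $\pi$ is terminating, this execution has a finite number $L$ of bits, and there are $P\le L$ packets. Call a round *corrupted* on a link if one of that link's six slots is not clean.

**Lemma 4.3.** *Among the first $R$ rounds, packet $i$ of a link is held in at most $2D'+4(1+R/Q_i)$, where $D'$ counts the rounds among these in which it is held and the link is corrupted.*

*Proof.* The rounds in question form an interval. Each $i$-window meeting it has length at most $1+R/Q_i$, and at most two such windows are not contained in it. Call a contained window *good* if more than half of its rounds are uncorrupted. The contained windows that are not good have total length at most $2D'$. It remains to show that at most two are good.

If Bob begins the first good window with counter $i$ and runs throughout it, he accepts packet $i$ in every uncorrupted round, and so delivers it. Thus after this window he has either stopped or has counter $i+1$. By Lemma 4.2, he then stays silent in lane $i\bmod2$ while Alice holds the packet. Every later uncorrupted round of the interval is quiet, so she releases the packet by the end of the second good window. ∎

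**Lemma 4.4.** *All users stop by some last round $r^*$, having completed an execution of $\pi$. Let $D$ be the number of corrupted (link, round) pairs up to round $r^*$, and let $N$ be the number of pairs in which a packet is held. Then $r^*\le N\le4D+8P$.*

*Proof.* Suppose no packet is held in some round. Then all queues are empty. By Lemma 4.2, every released packet was delivered unless its receiver had stopped. So no message is in transit, all users have terminated in $\pi$, and all have already stopped.

Now let $R$ be any round in which some user is running, and count $N$ and $D$ up to round $R$. By the previous paragraph, $R\le N$. Summing Lemma 4.3 over all packets and using (1),
$$N\le2D+4P+R/2\le2D+4P+N/2.$$
So $R\le N\le4D+8P\le4T+8L$. Hence there is a last such round. Every user has then terminated in $\pi$, since that is required for stopping. ∎

### 4.3 Resource Costs

Put $\phi(s)=s\log(ns/\delta)$ for $s\ge1$, and $\phi(0)=0$.

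**Lemma 4.5.** *For any $s$ distinct (link, round) pairs, the sum of $\kappa_r$ over the pairs is $\Omega(\phi(s))$.*

*Proof.* There are fewer than $n^2$ links, so at least half of the pairs have $r\ge s/(2n^2)$. For these, $ns/\delta\le2n^3r/\delta\le(nr/\delta)^4$, so $\kappa_r=\Omega(\log(ns/\delta))$. ∎

*Proof of Theorem 1.2.* Item 1 follows from Lemmas 4.1 and 4.4.

If a link is uncorrupted in a round and no packet is held on it, then Bob hears a zero ring and neither user sends anything for that link. So the number of bits is $O((N+D)\kappa_{r^*})$. The number of steps is $O(r^*\kappa_{r^*})$. By Lemma 4.4, both are $O(\phi(D+P))$.

Write $P=P_1+P_2$, where $P_1$ counts the packets that had the full $\kappa_r-1$ bits in the round $r$ of their creation. Then
$$\phi(D+P)=O\big(\phi(D)+\phi(P_1)+\phi(P_2)\big).$$
A corrupted pair in round $r$ contains at least $\kappa_r$ flips, so Lemma 4.5 gives $\phi(D)=O(T)$. Applied to the pairs in which full packets were created, it gives $\phi(P_1)=O(L)$. Every other packet empties its queue, and so contains the last bit of a message. Hence $P_2\le L/\alpha$ and $\phi(P_2)\le(L/\alpha)\log(nL/\delta)$. This proves item 2.

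No counter exceeds $L+1$, and no epoch number exceeds $a^*=\lfloor\log(4T+8L)\rfloor$. So each user reads at most
$$h(L+1,a^*)=4\log(nL)+\log(1/\delta)+\log\psi(a^*)+O(1)$$
coins. This proves item 3. ∎

## 5 Simulating Two-Party Protocols of Known Length

We use the following theorem of Schulman.

**Theorem 5.1 ([13]).** *There is a constant $0<\varepsilon\le1$ such that every deterministic alternating protocol of $m$ bits has a deterministic binary simulation of length $O(m)$ with a fixed order of speaking. Both users recover the transcript whenever fewer than $\varepsilon m$ bits are flipped.*

### 5.1 Algorithm

Call an $L$-bit string *consistent* for a user if each bit it assigns to that user is the one $\pi$ prescribes, given the user's input and the preceding bits. Only the true transcript is consistent for both.

Stage $j=0,1,\dots$ uses the field with $2^{m_j}$ elements, where $m_j=2^jw$. Alice tosses no coins. Bob's key $k$ is the first $h_j=\lceil\log(10\psi(j)/\delta)\rceil$ bits of his tape. It fits because $h_j\le h_0+2j<m_j$.

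**Algorithm 3 (stage $j$).**

1. The users run the simulation of Theorem 5.1 afresh, on $\pi$ padded to $m_j$ bits. Bob lets $\tau_B$ be the first $L$ bits of his result if they are consistent for him. Otherwise $\tau_B$ is the field element 0.
2. Bob sends his challenge. In one additional slot he sends $(\tau_B,k\tau_B)$.
3. If the challenge arrives as $(0,0)$, Alice outputs her stored value and stops.
4. Suppose Alice has stored nothing yet, and receives a valid pair $(k',k'^3)$ followed by $(\tau,k'\tau)$, where $\tau$ is consistent for her. Then she stores $\tau$.
5. They complete the exchange, with Alice's stored value, if any, as $\sigma$. If Bob accepts a value, he outputs it and stops.

### 5.2 Analysis

*Proof of Theorem 1.3.* In each stage, exclude the four keys of Lemma 3.2. If the additional slot adds noise $(e_1,e_2)$ with $e_1\ne0$, also exclude $e_2/e_1$. The probability that Bob's key is ever excluded is at most $\sum_j5\cdot2^{-h_j}\le\delta$. Assume it never is.

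While Bob is running, Alice does not stop, and any value she stores equals $\tau_B$. That value is consistent for both users, so it is the true transcript. Bob stops only on accepting her stored value, and she never replaces it. So both outputs are correct.

Call stage $j$ *light* if it has fewer than $\varepsilon m_j$ flips. If Bob is running at the start of a light stage, he stops in it. If he has already stopped, Alice stops in it. So there is a last stage $J$, and at most one earlier stage is light. If $J\ge2$, it follows that $T\ge\varepsilon m_{J-2}$.

Thus $2^J=O(1+T/w)$, and the total time is $O(m_J)=O(w+T)$. Also $J+2=O(\lambda)$, so $h_J\le\log(\lambda/\delta)+2\log\log\lambda+O(1)$. ∎

The error bound used only $\sum_j2^{-h_j}\le\delta/5$. Up to the constant, this is the inequality that Lemma 2.1 shows to be necessary.

## 6 Sending a Bit When the Sender Need Not Stop

### 6.1 Notation and Definitions

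Let $\kappa=\lceil\log(1/\delta)\rceil+5$ and $\mathbb F=\mathbb F_{2^\kappa}$. Bob chooses one uniform key $k\in\mathbb F$ and keeps it forever. Put
$$N_k=\begin{pmatrix}k&1\\k^2&k\end{pmatrix}.$$
In characteristic two, $N_k^2=0$. Also, each nonzero vector of $\mathbb F^2$ lies in the kernel of $N_k$ for at most one $k$.

In stage $j\ge1$, let $\Delta=j+1$ and $s=6\Delta$. We view a $2s\times s$ matrix $H$ over $\mathbb F$ as a stack of $2\times s$ blocks $H_0,\dots,H_{s-1}$. Define
$$(\Gamma_kH)_i=H_i+N_kH_{i-1},\qquad H_{-1}=0.$$
Then $\Gamma_k$ is its own inverse. It acts by row operations, so it preserves rank.

Let $U=\sum_dU_dz^d$ be a polynomial with coefficients in $\mathbb F^2$, and set $U_d=0$ for $d<0$. Write $[U]$ for the matrix whose block $i$ has $U_{i-c}$ in column $c$, for $0\le c<s$. Then
$$\Gamma_k[U]=[(I+zN_k)U],$$
and $I+zN_k$ is also its own inverse.

If $U\ne0$ has degree at most $\Delta$, the first $s-\Delta$ columns of $[U]$ have their first nonzero entries in distinct blocks. So $[U]$ has rank at least $5\Delta$.

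Say that $H$ is *near* $U$ if $U\ne0$, $\deg U\le\Delta$, and $H+[U]$ has rank at most $2\Delta$. A matrix is near at most one polynomial, since otherwise some nonzero $[U+U']$ would have rank at most $4\Delta$. Define the *weight*
$$\mu(H)=\begin{cases}4^{-\deg U}&\text{if $H$ is near }U,\\0&\text{if $H$ is near no polynomial.}\end{cases}$$
Finally, let $V=[v]$, where $v$ is a fixed nonzero constant polynomial.

### 6.2 Algorithm

Bob keeps a score for each bit $b\in\{0,1\}$, initially 0. Blocks are sent as words of $2s\kappa$ bits, using Lemma 3.1. Zero words are transmitted like any others.

**Algorithm 4 (stage $j$).**

1. For $i=0,\dots,s-1$, Bob sends a block $B_i$, where $B_0=0$ and $B_i=N_k(V_{i-1}+Y_{i-1})$ for $i\ge1$. Alice sends back $x$ times the block she received. Bob calls the block he receives $Y_i$.
2. Bob forms $H^0=V+Y$ and $H^1=V+Y+B$. For each $b$, he adds $\mu(H^b)$ to the score of $b$.
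3. If some bit has score at least 1, Bob outputs such a bit and stops.

### 6.3 Analysis

**Lemma 6.1.** *For every $H$ and $k$, we have $\mu(\Gamma_kH)\le4\mu(H)+4^{-\Delta}$. For each $H$, all keys except at most one, called its special key, satisfy*
$$\mu(\Gamma_kH)\le\tfrac14\mu(H)+4^{-\Delta}.$$

*Proof.* Both bounds hold if $\mu(\Gamma_kH)\le4^{-\Delta}$. Otherwise $\Gamma_kH$ is near some $U'$ of degree less than $\Delta$. Put $U=(I+zN_k)U'$. Then $U\ne0$ and $\deg U\le\deg U'+1\le\Delta$. Since $\Gamma_k$ preserves rank, $H$ is near $U$. This gives the first bound.

By uniqueness, $U$ is determined by $H$ and does not depend on $k$. Now $U'=(I+zN_k)U$ has degree $\deg U+1$, unless the leading coefficient of $U$ lies in the kernel of $N_k$. That happens for at most one key. For every other key, $\mu(\Gamma_kH)=\mu(H)/4$. ∎

*Proof of Theorem 1.4.* Consider the run in which Bob continues forever. It agrees with the real run until he stops. By Lemma 3.1, in each stage $Y=xB+E$, where $E$ depends only on $x$ and the noise pattern. By construction, $H^1=\Gamma_kH^0$. Hence
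$$H^x=V+E,\qquad H^{1-x}=\Gamma_k(V+E).$$
So the weight $\mu_j=\mu(V+E)$ given to the correct bit in stage $j$ does not depend on $k$.

The block $E_i$ is zero when both of its slots are clean. If at most $\Delta$ slots of a stage are not clean, then $E$ has rank at most $2\Delta$, and $\mu_j=1$. Since $T$ is finite, there is a first stage $J$ with $\sum_{j\le J}\mu_j\ge1$. This sum is less than 2.

For each key $k$, let $W_k$ be the sum of $\mu_j$ over the stages $j\le J$ in which $k$ is the special key of $V+E$. Then $\sum_kW_k<2$, so fewer than 20 keys have $W_k>1/10$. For every other key, Lemma 6.1 bounds the score of the wrong bit after stage $J$ by
$$\frac14\cdot2+4W_k+\sum_{j\ge1}4^{-(j+1)}\le\frac12+\frac25+\frac1{12}<1 .$$
With such a key, Bob outputs $x$ in stage $J$. The failure probability is at most $20/2^\kappa\le\delta$.

A stage lasts $\Theta(\Delta^2\kappa)$ steps. Each stage before $J$ has $\mu_j<1$, so more than $\Delta$ of its slots are not clean. It therefore contains at least $\Delta\cdot2s\kappa=12\Delta^2\kappa$ flips. These stages take $O(T)$ steps in total. Stage $J$ is either the first, with $O(\kappa)$ steps, or at most $9/4$ times as long as the one before it. ∎

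The number of coins here is optimal up to an additive constant. Suppose the users' tapes have fewer than $\log(1/\delta)$ bits in total. Then each coin sequence has probability more than $\delta$, so the algorithm must succeed on all of them. Fix one. When $x=1$, the adversary can show Bob the noiseless run for $x=0$ until he outputs 0, as in [5].

## 7 Conclusion and Future Work

For two users who must stop in linear time, with a protocol of known length and $\delta\le1/16$, the worst-case number of coins for large $T$ is $\log(1/\delta)+\log\log T$, up to an additive $O(\log\log\log T)$. In a network, $O(\log(nL/\delta)+\log\log T)$ coins per user retain the communication bound of [1]. For a single bit, the dependence on $T$ disappears when the sender may run forever.

We leave three questions. Can the $\log L$ term be removed from Theorem 1.2? Corollary 2.3 uses a disconnected network; how much can the users of a connected one save by sharing their coins? And does Theorem 1.4 remain true if Alice may listen forever, but may send only finitely many bits?
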